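# The sparse recovery threshold of compressed sensing matrices based on singular classical spaces over finite fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inclusion matrices of totally isotropic subspaces are a standard source of deterministic compressed sensing (CS) matrices. They are usually assessed by their coherence, and this paper determines their true recovery threshold. Take a symplectic, unitary or orthogonal space over $F_q$ of rank $\nu$, with a radical of dimension $l\ge0$. Index the rows and columns by the totally isotropic subspaces of dimensions $r$ and $m$ that meet the radical trivially, where $1\le r<m\le\nu$. Up to factors depending only on the dimension of the space, basis pursuit recovers all signals of sparsity $q^\gamma$ and no decoder does better, where
$$\gamma=r(r+1)/2+\varepsilon\max\{0,\ r+m-\nu-l\}.$$
Here $\varepsilon=1$ for symplectic spaces of odd characteristic, $\varepsilon=1/2$ for unitary spaces, and $\varepsilon=0$ otherwise. Coherence guarantees only sparsity of order $q^r$. The result also gives the order of the smallest real null design in every finite classical polar space, and it settles the comparison of these matrices with DeVore's for large $q$.

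**Keywords** compressed sensing matrix, singular classical space, basis pursuit, spark, null design, polynomial method

## 1 Introduction

In CS a signal $x\in\mathbb R^t$ is to be computed from $y=\Phi x$, where $\Phi$ is a known $s\times t$ matrix and $x$ is $k$ sparse, that is, has at most $k$ nonzero entries. The usual decoder is basis pursuit, which returns a solution $\hat x$ of $\Phi\hat x=y$ of least $\ell_1$ norm. The spark of $\Phi$ is the least support size of a nonzero vector in $\ker\Phi$. If it is at most $2k$, two different $k$ sparse signals have the same measurements, and every decoder fails. We write $v_S$ for the restriction of $v$ to a set $S$ of coordinates.

**Lemma 1** ([1], Theorem 4.12) Suppose that $\|v_S\|_1\le\|v\|_1/4$ whenever $v\in\ker\Phi$ and $|S|\le k$. Then for every $x$, basis pursuit satisfies
$$\|x-\hat x\|_1\le4\min\{\|x-z\|_1:\ z\text{ is }k\text{ sparse}\}.\tag{1}$$
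In particular, it recovers every $k$ sparse signal.

Deterministic matrices are usually certified through their coherence $\mu$, the largest absolute inner product of two distinct normalized columns. Basis pursuit succeeds when $k<(1+1/\mu)/2$ [1]. DeVore [2] constructed binary $p^2\times p^{d+1}$ matrices with $\mu\le d/p$, and many later constructions use finite geometry [3–5].

Gao, Tong and Zhang [6] used inclusions between totally isotropic subspaces of a singular pseudo-symplectic space of characteristic 2. They computed the coherence, proved disjunct and inclusive properties, and compared their matrices with DeVore's. When the rows are $r$ dimensional modulo a fixed subspace, these methods reach sparsity of order $q^r$. They are only sufficient conditions, so they leave open what such matrices can really recover, and whether the choice of geometry matters.

We answer both questions for totally isotropic subspaces that meet the radical trivially, in every singular or nonsingular classical space. Put
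$$\gamma=\frac{r(r+1)}2+\varepsilon\max\{0,\ r+m-\nu-l\},\qquad
\varepsilon=\begin{cases}1,&\text{symplectic, }q\text{ odd},\\ 1/2,&\text{unitary},\\ 0,&\text{symplectic with }q\text{ even, or orthogonal}.\end{cases}\tag{2}$$
Theorem 3 shows that the spark and the threshold of basis pursuit both have order $q^\gamma$, with constants depending only on the dimension of the space. Thus symplectic matrices of even and odd characteristic can have different exponents, although their sizes and coherences are given by the same formulas. Corollary 1 treats the matrices of Ref. [6] whose row and column subspaces all have the same intersection with the radical. Corollary 2 makes the comparison with DeVore's matrices.

Vectors in the kernel of an inclusion matrix are called null designs. Cho [7] studied their supports in the lattice of all subspaces, and Xia et al. [4] bounded the spark for projective and Euclidean geometries. Krotov, Mogilnykh and Potapov [8] and Krotov [9] proved that the smallest subspace trade (a null design with values $0,\pm1$) has $\prod_{i=0}^r(1+q^i)$ blocks. The example is a hyperbolic quadric, and it accounts for the first term of Eq. (2). Our main task is the second term.

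To our knowledge, that term has been approached only for $r=1$, $m=\nu=2$, $l=0$. The work on codes of generalized quadrangles [10–11] gives the order $q^{3/2}$ for the Hermitian surface, and a lower bound of order $q^{3/2}$ in the symplectic case with $q$ odd. An affine part of the latter matrix is also one of the expanders of Kalev and Ta-Shma [12], whose theorem yields the exponent 2 for that part.

Our proof uses the polynomial method of Dvir [13], in the form developed for the joints problem [14–15]. Differentiation along a contact structure over a finite field appears in Refs. [12,16]. We adapt the classical fact that an integral manifold of a contact form is isotropic. This produces a gain whenever the underlying bilinear form is not symmetric, which explains the three values of $\varepsilon$.

Sect. 2 collects facts on classical spaces and null designs. Sect. 3 defines the matrices and proves the results, and Sect. 4 concludes.

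## 2 Preliminaries

For background on classical spaces see Refs. [17–18]. Let $V=V_1\oplus R$ be a vector space over $F_q$ with $\dim R=l\ge0$. Give $V_1$ a nondegenerate alternating, Hermitian or quadratic form of Witt index $\nu$, and extend the form to $V$ through the projection onto $V_1$. We call $V$ a singular classical space of rank $\nu$ with radical $R$. In the Hermitian case $q$ is a square.

A subspace is totally isotropic if the form vanishes on it. Its dimension is then at most $\nu+l$. It is *admissible* if, in addition, it meets $R$ trivially. Subspaces of admissible subspaces are admissible.

A point is a subspace of dimension 1. If $P$ is an admissible point, then $P^\perp/P$ is a space of the same kind with parameters $\nu-1$ and $l$. Its admissible subspaces are the quotients $L/P$ with $L\supseteq P$ admissible.

Write ${a\brack b}$ for the Gaussian coefficient and $[m]={m\brack1}$. We use the estimates
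$$\prod_{i\ge1}(1-q^{-i})>\frac14,\qquad \prod_{i\ge1}(1+q^{-i})<\frac52,\qquad q^{ij}\le{i+j\brack i}\le4q^{ij}.\tag{3}$$

**Lemma 2** ([18], Sect. 9.4, for $l=0$) The number of admissible subspaces of dimension $j$ is
$$q^{jl}{\nu\brack j}\prod_{i=1}^j(1+q^{\nu+e-i}).$$
Here $e=1$ for symplectic spaces, $e=1/2$ or $3/2$ for unitary spaces with $\dim V_1$ even or odd, and $e=0,1,2$ for hyperbolic, parabolic and elliptic quadrics.

The factor $q^{jl}$ counts the lifts of a subspace from $V_1$ to $V$. By Eq. (3), the number in Lemma 2 lies between $q^{n_j}$ and $20q^{n_j}$, where
$$n_j=j\Big(2\nu+e+l-\frac{3j+1}2\Big).\tag{4}$$

Let $0\le r<m$. A real function $x$ on the $m$ dimensional subspaces of a vector space is a *null $r$-design* if
$$\sum_{L\supseteq T}x_L=0\tag{5}$$
for every subspace $T$ of dimension $r$. Then Eq. (5) also holds for a subspace $J$ of dimension $j<r$. Indeed, summing it over all $T\supseteq J$ counts each $L\supseteq J$ exactly ${m-j\brack r-j}$ times. The next two lemmas do not involve a form.

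**Lemma 3** Let $x$ be a null $r$-design. Then

1) $|x_L|\le4q^{-r(r+1)/2}\|x\|_1$ for every $L$.

2) $\sum_{L\subseteq H}x_L=0$ for every subspace $H$ of codimension at most $r$.

**Proof** Let $H$ be any subspace and $0\le j\le r$. The number $|L\cap H|^j$ counts the $j$-tuples of vectors of $H$ that lie in $L$. Each tuple spans a subspace of dimension at most $r$, so $\sum_Lx_L|L\cap H|^j=0$. With $g(z)=\prod_{i=1}^r(z-q^{-i})$ we obtain
$$\sum_Lx_L\,g\big(q^{-m}|L\cap H|\big)=0.\tag{6}$$
We have $g(1)>1/4$, $g(q^{-i})=0$ for $1\le i\le r$, and $|g(q^{-i})|\le q^{-r(r+1)/2}$ for $i>r$. Taking $H$ of dimension $m$ gives 1). If $H$ has codimension at most $r$, only the terms with $L\subseteq H$ remain in Eq. (6), which gives 2). □

A theorem of Kantor [19] implies that no nonzero null $r$-design is supported inside a subspace of dimension $m+r$. We need a stable version whose constant does not depend on $q$.

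**Lemma 4** If $x$ is a null $r$-design and $\dim W\le m+r$, then
$$\|x\|_1\le5\sum_{L\not\subseteq W}|x_L|.$$

**Proof** We may assume that $\dim W=m+j$ with $0\le j\le r$. Fix $L_0\subseteq W$ of dimension $m$. Extend the quotient map $W\to W/L_0$ to a linear map on the whole space, uniformly at random, and let $H$ be its kernel. Then $H$ has codimension $j$ and $H\cap W=L_0$. Taking expectations in Lemma 3, part 2), gives
$$x_{L_0}=-\sum_{L\not\subseteq W}x_L\Pr(L\subseteq H).$$
Suppose $\dim(L\cap W)=m-i$. The probability is $q^{-ij}$ if $L\cap W\subseteq L_0$, and is $0$ otherwise. There are ${i+j\brack i}\le4q^{ij}$ subspaces $L_0$ between $L\cap W$ and $W$. Taking absolute values and summing over $L_0$, we get $\sum_{L_0\subseteq W}|x_{L_0}|\le4\sum_{L\not\subseteq W}|x_L|$. □

## 3 The construction

Let $V$ be a singular classical space and $0\le r<m\le\nu$. The case $r=0$ serves only to start inductions. Index the rows of $\Phi=(a_{TL})$ by the admissible subspaces $T$ of dimension $r$ and its columns by the admissible subspaces $L$ of dimension $m$, and put
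$$a_{TL}=\begin{cases}1,&T\subseteq L,\\0,&\text{otherwise}.\end{cases}\tag{7}$$
The numbers $s$ and $t$ of rows and columns are given by Lemma 2. Each column has ${m\brack r}$ ones, and
$$\mu(\Phi)={m-1\brack r}\Big/{m\brack r}=\frac{q^{m-r}-1}{q^m-1}\approx q^{-r}.$$
The kernel of $\Phi$ consists of the null $r$-designs supported on admissible subspaces. We first find a sparse one.

**Theorem 1** The kernel of $\Phi$ contains a nonzero rational vector with at most $5\cdot2^rq^\gamma$ nonzero entries.

**Proof** Put $c=\min\{r,\nu+l-m\}$, $n=r+1-c$ and $\sigma=q^\varepsilon$. Choose mutually orthogonal hyperbolic pairs $(e_i,f_i)$, $1\le i\le\nu$, in $V_1$, and let $V'$ be the span of the first $n$ pairs.

By a generator we mean a totally isotropic $n$ dimensional subspace of $V'$. In the symplectic case with $q$ even, we use only those on which the quadratic form $\sum(a_ie_i+b_if_i)\mapsto\sum a_ib_i$ vanishes. In every case there are $\prod_{i=0}^{n-1}(1+\sigma q^i)$ generators. A hyperplane $T$ of a generator lies in exactly $\sigma+1$ generators, which form the pencil of $T$.

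*Step 1: a null $(n-1)$-design on the generators.* Put $d(M,M')=n-\dim(M\cap M')$. Given a generator $M'$, the pencil of $T$ has a unique member nearest to $M'$, namely $T+(M'\cap T^\perp)$. The other $\sigma$ members are at distance one more [18]. Hence $M\mapsto(-\sigma)^{-d(M,M')}$ sums to zero on every pencil.

Take two members $M_0,M_1$ of one pencil, and set
$$y_M=(-\sigma)^{-d(M,M_0)}-(-\sigma)^{-d(M,M_1)}.$$
This is a null $(n-1)$-design. It is nonzero at $M$ exactly when the member of that pencil nearest to $M$ is $M_0$ or $M_1$. By Witt's theorem, every member is nearest for the same number of generators. So the support of $y$ has size
$$2\prod_{i=1}^{n-1}(1+\sigma q^i)<5q^{n(n-1)/2+\varepsilon(n-1)}.\tag{8}$$

*Step 2: raising the strength.* Let $x$ be a null $(j-1)$-design on the $j$ dimensional subspaces of a space $Y$. Let $E=\langle u,g\rangle$ be a new plane, and put $A_+=\langle u\rangle$, $A_-=\langle u+g\rangle$. A bar denotes the projection from $Y\oplus E$ to $Y$. For $C\subseteq Y\oplus E$ of dimension $j+1$, define $x'_C=\pm x_{\bar C}$ if $C\cap E=A_\pm$, and $x'_C=0$ otherwise. Given $\bar C$ and the sign, the spaces $C$ correspond to the linear maps $\bar C\to E/A_\pm$. Thus the support size is multiplied by $2q^j$.

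We check Eq. (5) for $x'$ and a subspace $T$ of dimension $j$.

- If $T\cap E=0$, only $T+A_+$ and $T+A_-$ contribute, and they cancel.
- If $T\cap E=A_\pm$, the sum is $\pm q\sum_{L\supseteq\bar T}x_L=0$.
- In all other cases no member of the support contains $T$.

So $x'$ is a null $j$-design.

*Step 3: placing the design in $V$.* Choose distinct vectors $g_1,\dots,g_c$ among $e_{m+1},\dots,e_\nu$ and a basis of $R$. Starting from $y$, apply Step 2 with $(u,g)=(e_{n+i},g_i)$ for $i=1,\dots,c$. This gives a null $r$-design on subspaces $C$ of dimension $r+1$.

Replace each $C$ by $C\oplus D$, where $D=\langle e_{r+2},\dots,e_m\rangle$. The result is still a null $r$-design, because a subspace lies in $C\oplus D$ exactly when its projection along $D$ lies in $C$.

Each $C\oplus D$ is totally isotropic. Indeed, it projects onto a generator of $V'$, and the added vectors span a totally isotropic subspace orthogonal to $V'$. Since $g\notin A_\pm$ at each step, $C\oplus D$ meets $\langle g_1,\dots,g_c\rangle$ trivially, and hence it meets $R$ trivially.

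The support size is the number in Eq. (8) multiplied by $\prod_{j=n}^r2q^j$. This is less than $5\cdot2^cq^{r(r+1)/2+\varepsilon(r-c)}\le5\cdot2^rq^\gamma$. □

The matching lower bound rests on the following lemma.

**Lemma 5** Let $F$ be a field with $q_0$ elements, $B$ a bilinear form on $F^n$, $U\subseteq F^n$ a nonempty set, and $0<\eta\le1$. For each $u\in U$, let $W_u$ be a sum of subspaces $L$, each satisfying
$$u\in L,\qquad B(L,L)=0,\qquad |L\cap U|\ge\eta|L|.$$
Suppose that $\dim W_u\ge d\ge1$ for all $u\in U$. Then

1) $|U|\ge(\eta q_0/n)^d/d!$.

2) If $B$ is not symmetric on any of the spaces $W_u$, then $|U|\ge(\eta q_0/n)^{d+1}/(d+1)!$.

**Proof** We work with polynomials over the algebraic closure $K$ of $F$, and extend $B$ and the spaces $W_u$ to $K$.

Suppose that $G$ vanishes on $U$ and $\deg G<\eta q_0$. By the Schwartz–Zippel bound, $G$ restricts to the zero polynomial on each of the subspaces $L$. Therefore
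$$\mathrm dG(u)\text{ vanishes on }W_u\text{ for every }u\in U.\tag{9}$$

Let $D=\lceil\eta q_0/n\rceil-1$, and let $I$ be the space of polynomials of degree at most $D$ that vanish on $U$. Let $T_u\subseteq K^n$ be the common kernel of the differentials $\mathrm dG(u)$, $G\in I$. By Eq. (9), $W_u\subseteq T_u$. We claim that for $j\ge1$,
$$\text{if }\dim T_u\ge j\text{ for all }u\in U,\text{ then }|U|\ge\binom{D+j}j\ge\frac{(\eta q_0/n)^j}{j!}.\tag{10}$$

Since $K$ is infinite, there is a linear map $\pi:K^n\to K^j$ that is surjective on every $T_u$. If $|U|<\binom{D+j}j$, some nonzero polynomial of degree at most $D$ vanishes on $\pi(U)$. Take one, $g$, of least degree. It is not constant. Since $g\circ\pi\in I$, the differential $\mathrm dg(\pi u)$ vanishes on $\pi T_u=K^j$. So the partial derivatives of $g$ vanish on $\pi(U)$, and by minimality they are zero. Then $g$ is a $p$th power, where $p$ is the characteristic, and its $p$th root contradicts minimality. This proves Eq. (10), and 1) follows.

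Now suppose that the hypothesis of 2) holds and $|U|<\binom{D+d+1}{d+1}$. Then $D\ge1$. By Eq. (10) there is $u_0\in U$ with $\dim T_{u_0}\le d$, so $T_{u_0}=W_{u_0}$ has dimension $d$. Put $h=n-d$ and choose $G_1,\dots,G_h\in I$ with independent differentials at $u_0$.

Choose $h$ columns of their Jacobian matrix that are independent at $u_0$. Applying Cramer's rule to each remaining column gives polynomial vector fields $X_1,\dots,X_d$ with these properties:

- $X_aG_i=0$ identically, for all $a$ and $i$.
- Every component of $X_a$ is zero or, up to sign, an $h\times h$ minor of the Jacobian matrix.
- $X_1(u_0),\dots,X_d(u_0)$ form a basis of $W_{u_0}$.

(For $h=0$, take the coordinate vector fields.)

Let $u\in U$. If the $\mathrm dG_i(u)$ are dependent, then $X_a(u)=0$. If they are independent, their common kernel has dimension $d$ and contains $W_u$, so it equals $W_u$. In both cases $X_a(u)\in W_u$. Since $B(u,W_u)=0$, the polynomial
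$$\Theta_a(z)=B(z,X_a(z))$$
vanishes on $U$. Its degree is at most $h(D-1)+1\le nD<\eta q_0$. By Eq. (9), $(X_b\Theta_a)(u_0)=0$ for all $a,b$.

On the other hand, the product rule gives
$$X_b\Theta_a-X_a\Theta_b=B(X_b,X_a)-B(X_a,X_b)+B(z,[X_b,X_a]).$$
The commutator $[X_b,X_a]$ annihilates every $G_i$, so its value at $u_0$ lies in $W_{u_0}$. Hence the last term is zero at $u_0$. It follows that $B$ is symmetric on $W_{u_0}$, a contradiction. □

**Lemma 6** Let $r+m>\nu+l$ and $0<\eta\le1$. There is $c_1>0$, depending only on $\dim V$ and $\eta$, with the following property. Let $U$ be a nonempty set of points of $V$ with $|U|<c_1q^{m+r-1+\varepsilon}$. Then for some $P\in U$, the admissible $m$ dimensional subspaces through $P$ that contain at least $\eta[m]$ points of $U$ span a subspace of dimension less than $m+r$.

**Proof** Suppose that for every $P\in U$ this span $W_P$ has dimension at least $m+r$. Then no $W_P$ is totally isotropic. Let $\tilde U$ be the set of nonzero vectors on the points of $U$, so $|\tilde U|<q|U|$. Each of the spanning subspaces $L$ satisfies $|L\cap\tilde U|\ge\eta|L|/2$. We apply Lemma 5 to $\tilde U$ with $\eta/2$.

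If $\varepsilon=0$, take $F=F_q$, $B=0$ and $d=m+r$, and use part 1).

If $\varepsilon=1$, take $F=F_q$ and $d=m+r$, and let $B$ be the alternating form. It is nonzero on $W_P$ and $q$ is odd, so it is not symmetric there. Use part 2).

If $\varepsilon=1/2$, regard $V$ as a space over the subfield $F$ of order $\sqrt q$, and take $d=2(m+r)$. Let $f$ be the Hermitian form, choose $\lambda\in F_q\setminus F$, and put $B(x,y)=\mathrm{Tr}_{F_q/F}(\lambda f(x,y))$. Then
$$B(x,y)-B(y,x)=\mathrm{Tr}_{F_q/F}\big((\lambda-\lambda^{\sqrt q})f(x,y)\big).$$
Since $W_P$ is an $F_q$-subspace on which $f$ is nonzero, this expression is nonzero for some $x,y\in W_P$. Use part 2).

In each case $|\tilde U|\ge c_1q^{m+r+\varepsilon}$ for a constant $c_1$ of the required kind. Hence $|U|\ge c_1q^{m+r-1+\varepsilon}$. □

**Theorem 2** For $0<\eta\le1$ there is $\kappa>0$, depending only on $\dim V$ and $\eta$, such that
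$$\|x_S\|_1\le\eta\|x\|_1\quad\text{whenever }x\in\ker\Phi\text{ and }|S|\le\kappa q^\gamma.\tag{11}$$
If $\varepsilon=0$ or $r+m\le\nu+l$, one can take $\kappa=\eta/4$.

**Proof** The last assertion follows from Lemma 3, part 1). It includes the case $r=0$. We proceed by induction on $r$, and may assume that $r+m>\nu+l$.

For an admissible point $P$, let $x^P$ and $S^P$ be the restrictions of $x$ and $S$ to the subspaces containing $P$. Then $x^P$ is a null $(r-1)$-design on the admissible $(m-1)$ dimensional subspaces of $P^\perp/P$. The quantity $\nu+l-m$ is the same in that space, so its exponent in Eq. (2) is
$$\gamma'=\gamma-r-\varepsilon.$$

Let $\kappa'$ be the constant for $P^\perp/P$ with $\eta/2$ in place of $\eta$. Let $c_1$ be the constant of Lemma 6 with $\eta/10$ in place of $\eta$. Put $\kappa=c_1\kappa'/4$, let $|S|\le\kappa q^\gamma$, and define
$$U=\{P:\ |S^P|>\kappa'q^{\gamma'}\}.$$
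Every member of $S$ contains $[m]\le2q^{m-1}$ points. Hence
$$|U|\le\frac{[m]\,|S|}{\kappa'q^{\gamma'}}<c_1q^{m+r-1+\varepsilon}.$$

For the points outside $U$, the induction hypothesis gives
$$\sum_{P\notin U}\|(x^P)_{S^P}\|_1\le\frac\eta2\sum_P\|x^P\|_1=\frac\eta2[m]\,\|x\|_1.\tag{12}$$

For the points of $U$, apply Lemma 6 repeatedly, each time removing the point that it provides. This orders $U$ as $P_1,P_2,\dots$ and yields subspaces $W_i\supseteq P_i$ of dimension at most $m+r-1$ with the following property. If an admissible $m$ dimensional subspace $L\supseteq P_i$ is not contained in $W_i$, then it contains fewer than $\eta[m]/10$ of the points $P_i,P_{i+1},\dots$.

Consequently, for a fixed $L$ there are fewer than $\eta[m]/10$ indices $i$ with $P_i\subseteq L\not\subseteq W_i$. To see this, apply the property to the least such index.

Since $\dim(W_i/P_i)\le(m-1)+(r-1)$, Lemma 4 applies to $x^{P_i}$. It gives
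$$\sum_{P\in U}\|x^P\|_1\le5\sum_i\ \sum_{L:\ P_i\subseteq L\not\subseteq W_i}|x_L|\le\frac\eta2[m]\,\|x\|_1.\tag{13}$$
Finally, $[m]\,\|x_S\|_1=\sum_P\|(x^P)_{S^P}\|_1$. Adding Eqs. (12) and (13) proves Eq. (11). □

**Theorem 3** Let $1\le r<m\le\nu$. There is $\kappa>0$, depending only on $\dim V$, such that the following hold for every $q$.

1) If $k\le\kappa q^\gamma$, basis pursuit with $\Phi$ recovers every $k$ sparse signal and satisfies Eq. (1).

2) If $k\ge3\cdot2^rq^\gamma$, no decoder recovers every $k$ sparse signal from $\Phi x$.

3) The least support size of a nonzero real null $r$-design on admissible $m$ dimensional subspaces lies between $\kappa q^\gamma$ and $5\cdot2^rq^\gamma$.

If $\varepsilon=0$ or $r+m\le\nu+l$, one can take $\kappa=1/16$.

**Proof** Take $\eta=1/4$ in Theorem 2. Lemma 1 gives 1). Taking $S$ to be the support of $x$ gives the lower bound in 3). The other assertions follow from Theorem 1. □

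When the columns are the maximal subspaces of a nonsingular space, the lower bound has a purely combinatorial form.

**Theorem 4** Let $l=0$ and $m=\nu>r$. Let $S$ be a nonempty set of columns of $\Phi$ such that no row has exactly one 1 in these columns. Then $|S|\ge\kappa q^{r(r+1)/2+\varepsilon r}$, where $\kappa>0$ depends only on $\dim V$. Up to a factor depending only on $\dim V$, this is also the minimum distance of the code with parity-check matrix $\Phi$ over any field.

**Proof** First we show that the span $W$ of the members of $S$ has dimension greater than $\nu+r$. Suppose not, and take $L\in S$. Then $Z=L\cap W^\perp$ has dimension at least $\nu-r$. It is totally isotropic and orthogonal to every member of $S$, so by maximality it lies in every member. Choose $T\subseteq L$ of dimension $r$ with $T+Z=L$. Then $L$ is the only member containing $T$, a contradiction.

Now use induction on $r$, the case $r=0$ being trivial. Let $U$ be the set of points covered by $S$. For $P\in U$, the family $S^P$ satisfies the hypothesis in $P^\perp/P$ with $r-1$ in place of $r$. So $|S^P|\ge\kappa'q^{\gamma-r-\varepsilon}$, and by the first paragraph its members span a subspace of $V$ of dimension at least $\nu+r$. Lemma 6 with $\eta=1$ gives $|U|\ge c_1q^{\nu+r-1+\varepsilon}$. The bound follows from $[\nu]\,|S|=\sum_{P\in U}|S^P|$.

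The support of a nonzero codeword over any field satisfies the hypothesis. Conversely, scale the vector of Theorem 1 to have coprime integer entries. It then gives a nonzero codeword over every field. □

We return to the matrices of Gao, Tong and Zhang, using their notation in the next corollary. The field has characteristic 2, the singular pseudo-symplectic space has dimension $2\nu+2+l$ and radical $E$, and $P_0$ is a fixed subspace of type $(m_0,0,0,0,k_0)$. The rows and columns are the subspaces of types $(m_1,0,0,1,k_2)$ and $(m,0,0,1,k_1)$ containing $P_0$, where $m_1<m\le\nu$.

**Corollary 1** Let $k_0=k_1=k_2$ and $r=m_1-m_0-1\ge1$. With the matrix of Ref. [6], basis pursuit recovers every $k$ sparse signal if $k\le q^{r(r+1)/2}/16$. No decoder does so if $k\ge3\cdot2^rq^{r(r+1)/2}$.

**Proof** The isotropic vectors form a hyperplane $H$. On $H$ the form is alternating, with radical $R_0=\langle e_{2\nu+1}\rangle\oplus E$. Each row or column subspace contains a vector of $e_{2\nu+1}+E$, so it meets $R_0$ in a subspace $Z\supseteq P_0\cap E$ of dimension $k_0+1$. An incident row and column have the same $Z$, so the matrix is block diagonal.

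In the space $(P_0^\perp\cap H)/(P_0+Z)$, the block belonging to $Z$ is the symplectic matrix of Eq. (7), with row dimension $r$ and column dimension $m-m_0-1$. Here $\varepsilon=0$. Eq. (11) can be summed over the blocks, and Theorem 1 applies to any one block. □

We can now compare these constructions with DeVore's at an equal number of rows. By Eq. (4), if $q$ is large and $\Phi$ has at least as many columns as rows, then $n_m\ge n_r$.

**Corollary 2** Let $r\ge1$ and $n_m\ge n_r$. Then the spark of $\Phi$ is at most $5\cdot2^rq^{-1/4}\sqrt s$, with one exception. In the symplectic case with $q$ odd, $r=1$, $m=\nu=2$ and $l=0$, the spark and the threshold of basis pursuit have order $s^{2/3}$.

**Proof** Since $s\ge q^{n_r}$, it suffices by Theorem 1 to show that $n_r-2\gamma\ge1/2$. The hypothesis says that
$$2\nu+e+l\ge\tfrac32(m+r)+\tfrac12.\tag{14}$$
Put $g=\max\{0,r+m-\nu-l\}$, so $g\le r$. Then Eqs. (4) and (14) give
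$$n_r-2\gamma\ge r\big(\tfrac32m-r-1\big)-2\varepsilon g.$$
For $m\ge r+2$ the right side is at least $r^2/2$. For $m=r+1$ it equals $r(r+1)/2-2\varepsilon g$, which is at least 1 if $\varepsilon g=0$.

Let $m=r+1$ and $\varepsilon g>0$. Then $e\le3/2$, and Eq. (14) forces the integer $2g$ to be at most $r+1$. This settles $r\ge2$. If $r=1$, then $\nu=2$, $l=0$ and $e\ge1$. In the unitary case $n_1=7/2$ and $2\gamma=3$. In the symplectic case $n_1=3$ and $\gamma=2$, which is the exception. □

For fixed $\dim V$ and large $q$, there is a DeVore matrix of bounded degree with at most $s$ rows and at least $t$ columns that recovers sparsity of order $\sqrt s$. So it outperforms every matrix in Corollary 2, under any decoder, apart from the exception. The exceptional matrix is square of rank $1+q(q+1)^2/2$. About half of its rows can therefore be deleted without changing its kernel.

**Example 1** Take a nonsingular symplectic space of rank $\nu=6$ and let $r=2$. The number of rows has order $q^{19}$. The other orders of magnitude are as follows.

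| $m$ | Columns | Coherence guarantee | Threshold, $q$ even | Threshold, $q$ odd |
|---|---|---|---|---|
| 4 | $q^{26}$ | $q^2$ | $q^3$ | $q^3$ |
| 5 | $q^{25}$ | $q^2$ | $q^3$ | $q^4$ |
| 6 | $q^{21}$ | $q^2$ | $q^3$ | $q^5$ |

## 4 Conclusions

For the inclusion matrices of admissible subspaces in a classical space of fixed dimension, basis pursuit is optimal up to a constant factor, and its threshold has order $q^\gamma$. For $r\ge2$ this exceeds the coherence guarantee by a power of $q$. Symmetric forms, which include all symplectic and pseudo-symplectic forms in characteristic 2, give the smallest exponent. Among these matrices with at least as many columns as rows, only the symplectic quadrangle of odd order overtakes DeVore's construction for large $q$.

Two questions remain open. The constant in our lower bound depends on $\dim V$ when the second term of Eq. (2) is positive, and we do not know whether it can be made to depend on $r$ alone. We have also not treated column subspaces that meet the radical nontrivially, which is the case $k_1>k_0$ of Ref. [6].
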